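# Optimal and Dense Parsimony Hierarchies for Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is parsimonious if its final program for a function is bounded by a fixed monotone function of the least program for that function. Ambainis, Case, Jain and Suraj graded such learners by the notation $u$, in Kleene's $O$, from which one must count down to compute the bound in the limit. With $w$ a notation for $\omega$, they showed that learning power is constant from $u$ up to, but not including, $u\times w$, and has increased by $(u+2)^w$. They closed the gap for notations of the form $w^v$. It is shown here that the increase occurs exactly at $u\times w$ for *every* notation $u$ for a positive ordinal. All inclusions between the criteria are characterized by domination of functions. The criteria are then shown to be dense, with exactly two exceptions at the bottom: when $u$ is for an ordinal $\geq\omega^2$, every countable partial ordering embeds between the criterion for $u$ and any stronger one. Moreover, each level of the known hierarchy from $\omega^2$ on coincides with the criterion of a notation for $\omega^2$ itself. This answers the question whether a notation for a smaller ordinal can give a strictly stronger criterion.

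**Keywords:** Inductive Inference, Nearly Minimal Programs, Ordinal Notations, Domination, Density.

**AMS Subject Code Classification:** 68Q32.

## 1 Introduction

Our subject is the hierarchy of parsimony restricted learning criteria introduced by Ambainis, Case, Jain and Suraj [ACJS04].

Section 1.1 recalls the learning model, and Section 1.2 the known hierarchy theorems. Section 1.3 describes our results and the earlier ideas on which they draw.

Definitions and basic lemmas are collected in Section 2. The three main theorems are proved in Section 3. Section 4 takes up two questions left open in [ACJS04], and shows why the method used there cannot give the optimal hierarchy.

### 1.1 Parsimonious Inference

A machine *identifies* a computable function $f$ if, on reading more and more values of $f$, it converges to a program for $f$ [Gol67]. The classes of functions identifiable by a single machine form $\mathbf{Ex}$.

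Freivalds [Fre75] asked in addition that the final program be at most $g(\mathrm{MinProg}(f))$, where $\mathrm{MinProg}(f)$ is the least program for $f$ and the *parsimony factor* $g$ is computable. The resulting criterion is $\mathbf{Mex}$. Kinber [Kin74] proved that it is weaker than $\mathbf{Ex}$. Chen [Che82] noted that some power is lost even when $g$ need only be computable in the limit.

### 1.2 Notations as Bounds on Parsimony Factors

Following Freivalds and Smith [FS93], one may equip a limiting computation with a counter which holds an ordinal notation and must fall at each change of mind. If the counter starts no higher than $u\in O$, the function computed is called $\lim_u$-computable. Monotone $\lim_u$-computable parsimony factors define the criterion $\mathbf{Lim}_u\mathbf{Mex}$.

Throughout, $w$ is an arbitrary notation for $\omega$, and $\subset$ is proper inclusion. By [ACJS04, Theorem 19],
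$$u\le_o v<_o u\times_o w\ \Rightarrow\ \mathbf{Lim}_v\mathbf{Mex}=\mathbf{Lim}_u\mathbf{Mex}.$$
The General Hierarchy Theorem [ACJS04, Theorem 31] states that
$$\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_{\{(u+_o\underline2)^w\}_o}\mathbf{Mex}$$
for all $u$. The Strong Hierarchy Theorem [ACJS04, Theorem 38] lowers the notation on the right to $u\times_o w$ when $u=\{w^v\}_o$. We know of no later improvement of these theorems.

The restriction on $u$ comes from the method. Both proofs first obtain a bound which need not be monotone, and then take maxima of its values. This requires several counters to be merged into one. Below $\{w^v\}_o$ that can be done cheaply, by means of Cantor normal forms. Below an arbitrary notation such forms need not be computable.

### 1.3 Informal Summary of Results

The Characterization Theorem (Theorem 10) says that $\mathbf{Lim}_u\mathbf{Mex}\subseteq\mathbf{Lim}_v\mathbf{Mex}$ just when each parsimony factor allowed by $u$ is dominated by one allowed by $v$. Thus a factor of genuinely faster growth always lets one learn something new.

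The Optimal Hierarchy Theorem (Theorem 12) gives
$$\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_{u\times_o w}\mathbf{Mex}\qquad\text{for every }u>_o\underline0 .$$
It contains both hierarchy theorems above and matches the known collapse at every notation. Its proof merges no counters. This is essential, since the exponential cost of taking maxima is in general unavoidable (Theorem 19).

These steps are the shortest possible along the $<_o$-paths concerned. The Density Theorem (Theorem 15) shows that other notations subdivide them, and subdivide every other step from $\omega^2$ on. If $|u|_o\ge\omega^2$ and $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$, then the criteria strictly between these two contain a copy of every countable partial ordering. The only steps which cannot be subdivided are
$$\mathbf{Mex}\subset\mathbf{Lim}_w\mathbf{Mex}\subset\mathbf{Lim}_{w\times_o w}\mathbf{Mex}.$$

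It is asked in [ACJS04, Section 4.2] whether $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$ is compatible with $|u|_o>|v|_o$. Section 4.1 shows that it is. Indeed, from $\omega^2$ on, the two ordinals put no constraint on how the criteria compare. Section 4.3 answers the question of [ACJS04, Section 4.3] about learners whose own mind changes are bounded.

Several of our techniques have a history. Lemma 9 adapts the cancellation argument of [ACJS04, Lemma 30]. Lemma 11 uses movable markers and adds counters in order of priority. Similar accounting occurs in the work of Downey and Greenberg [DG18] on totally $\alpha$-c.a. degrees. Their hierarchy is proper at the powers of $\omega$, and concerns presentations with computable Cantor normal forms. Lemma 13 uses Sacks' method of coding and preserving as a length of agreement grows [Sac64]. For a different domination ordering, that of settling times of c.e. sets, the embeddability of all countable partial orderings is due to Csima and Shore [CS07].

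## 2 Preliminaries

### 2.1 Notation

We write $N=\{0,1,2,\dots\}$, and fix an acceptable programming system $\varphi$ and a computable coding $\langle\cdot,\dots,\cdot\rangle$ of tuples. The sequence $f(0),\dots,f(n-1)$ is $f[n]$. *Monotone* means non-decreasing. A function $g$ *dominates* $f$ if $g(x)\ge f(x)$ for all $x$. We abbreviate $\lim_t h(x,t)$ to $h(x,\infty)$.

For $O$, its ordering $<_o$, and the ordinal $|u|_o$ named by $u$, see [Rog67]. The notation for $n\in N$ is $\underline n$. The operations $u+_ov$, $u\times_ov$ and $\{u^v\}_o$ are those of [ACJS04, Section 2.5]. We let $I_u$ be $\{a\mid a<_ou\}$, ordered by $<_o$.

A *c.e. ordering* is a linear ordering whose domain and order relation are c.e. Any two of its members can be compared effectively. A *scale* is a nonempty c.e. well-ordering. Nonempty initial segments and nonempty c.e. subsets of scales are scales. We regard $\omega$ and the positive integers as scales in the usual way.

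For c.e. orderings $L$ and $M$, the sum $L+M$ is $L$ followed by $M$. The ordering $L^+$ is $L$ followed by a new point $\top$. The product $L\cdot M$ consists of the pairs $(m,l)$, with $m\in M$ and $l\in L$, ordered lexicographically. We call $m$ the *block* of $(m,l)$. Likewise $L^n$ is the lexicographic ordering of $n$-tuples. We write $L\preceq M$ if some partial computable function embeds $L$ in $M$, and $L\cong M$ if some such embedding is onto.

### 2.2 Approximations and Learning Criteria

**Definition 1** *Let $L$ be a c.e. ordering. An* $L$-approximation *is a pair of computable functions $h:N^2\to N$ and $F:N^2\to L$ such that $F(x,t+1)\le F(x,t)$, with strict inequality whenever $h(x,t+1)\ne h(x,t)$. If $L$ is a scale, the function $x\mapsto h(x,\infty)$ is then total, and is called* $L$-approximable.

Identifying $\top$ with $u$, we see that the $I_u^+$-approximable functions are exactly the $\lim_u$-computable functions of [ACJS04].

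A *learning machine* $\mathbf M$ is a computable map from finite sequences to programs. It may output ? before its first program. It *identifies* $f$ if $\mathbf M(f[n])$ converges to a program for $f$, which is then denoted $\mathbf M(f)$.

**Definition 2 (Ambainis–Case–Jain–Suraj [ACJS04])** *A class $\mathcal S$ of computable functions is in $\mathbf{Lim}_u\mathbf{Mex}$ if there are a machine $\mathbf M$ and a monotone $\lim_u$-computable $g$ such that $\mathbf M$ identifies each $f\in\mathcal S$ with $\mathbf M(f)\le g(\mathrm{MinProg}(f))$.*

In particular, $\mathbf{Mex}=\mathbf{Lim}_{\underline0}\mathbf{Mex}$.

**Definition 3** *For a scale $L$, let $\mathcal D(L)$ be the set of functions dominated by some monotone $L$-approximable function. For $u\in O$, let $\mathcal D_u=\mathcal D(I_u^+)$.*

### 2.3 Properties of Approximations

Parts (c) and (d) of the next lemma isolate the argument of [ACJS04, Lemma 20].

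**Lemma 4** *Let $L$ and $M$ be scales.*

*(a) If $L\preceq M$, then $\mathcal D(L)\subseteq\mathcal D(M)$.*

*(b) Let $g$ be monotone and $L$-approximable, and let $c,d$ be monotone and computable. Then $x\mapsto d(x+g(c(x)))$ is monotone and $L$-approximable. Any function bounded by it at almost all $x$ is in $\mathcal D(L)$.*

*(c) Let $L$ be an initial segment of $M$, and let $(h,F)$ be an $M$-approximation of a monotone $g$. If $F(x,\infty)\in L$ for infinitely many $x$, then $g\in\mathcal D(L)$.*

*(d) $\mathcal D(L+M)=\mathcal D(L)\cup\mathcal D(M)$. In particular, $\mathcal D(L^+)=\mathcal D(L)$.*

PROOF. For (a), apply the embedding to the counter. For (b), use at $x$ the counter for $g$ at $c(x)$. Finitely many exceptions are absorbed by adding a constant to $d$.

For (c), the set of $x$ with $F(x,\infty)\in L$ is infinite and c.e. So there are computable sequences $y_0<y_1<\cdots$ and $t_0,t_1,\dots$ with $F(y_x,t_x)\in L$. The pair $h(y_x,t_x+t)$, $F(y_x,t_x+t)$ is an $L$-approximation of $x\mapsto g(y_x)$, which is monotone and dominates $g$.

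For (d), take an $(L+M)$-approximation of a monotone $g$. If (c) does not apply, then there is a $k$ such that the counters at all $x\ge k$ stay in $M$. Then $x\mapsto g(x+k)$ witnesses $g\in\mathcal D(M)$. The reverse inclusion follows from (a). □

**Lemma 5** *Each member of $\mathcal D(L)$ is dominated by the limit of an $L$-approximation $(h,F)$ such that $h$ is monotone in both arguments and $h(x,s)=h(x,0)$ for $s\le x$.*

PROOF. Let $(h_0,F_0)$ be an $L$-approximation of a monotone $g$. Since $g$ is monotone, we can compute $t_0<t_1<\cdots$ with $h_0(0,t_s)\le\dots\le h_0(s,t_s)$ for each $s$. Put
$$h(x,s)=\max\{h_0(y,t_r)\mid y\le x,\ y\le r\le\max(x,s)\},\qquad F(x,s)=F_0(x,t_{\max(x,s)}).$$
Then $h$ has the two stated properties. If $h(x,s+1)\neq h(x,s)$, then $s\ge x$ and
$$h_0(x,t_{s+1})=h(x,s+1)>h(x,s)\ge h_0(x,t_s),$$
so $F(x,s+1)<F(x,s)$. Finally, $h(x,\infty)\ge g(x)$. □

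We shall diagonalize against approximations in orderings which are themselves under construction. The next lemma allows for this.

**Lemma 6** *Let a c.e. ordering $L$ be enumerated in finite stages $L^{[0]}\subseteq L^{[1]}\subseteq\cdots$. There is a uniformly computable sequence $(a_e,A_e)$ of $L^+$-approximations with the following properties.*

*(a) $a_e(x,s)\le s$, and $a_e(x,s)=0$ for $s\le x$. The values $a_e(x,s)$ and $A_e(x,s)$ are computed from $e$, $x$, $s$ and the finite ordering $L^{[s]}$ alone.*

*(b) If $L$ is a scale, then $f$ is $L$-approximable if and only if there is an $e$ such that $f(x)=a_e(x,\infty)$ and $A_e(x,\infty)\ne\top$ for all $x$.*

PROOF. Given $e,x,s$, take the largest $k\le s$ with the following two properties.

- For $t<k$, $\varphi_e(\langle x,t\rangle)$ halts within $s$ steps with a value $\langle y_t,l_t\rangle$, where $y_t\le s$ and $l_t\in L^{[s]}$.
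- For $t+1<k$, $l_{t+1}\le l_t$, with strict inequality if $y_{t+1}\ne y_t$.

Let $(a_e(x,s),A_e(x,s))$ be $(y_{k-1},l_{k-1})$ if $k>0$ and $s>x$, and $(0,\top)$ otherwise. As $k$ is monotone in $s$, this is an $L^+$-approximation, and (a) holds.

Given an $L$-approximation $(h,F)$, choose $e$ with $\varphi_e(\langle x,t\rangle)=\langle h(x,t),F(x,t)\rangle$. This gives one direction of (b). For the other, start the approximation at $x$ from the first stage at which $A_e(x,s)\ne\top$. □

### 2.4 Properties of $O$-Notations

The following is all that we need of the arithmetic of notations. Parts (a) and (b) are immediate from Facts 7 and 8 and Theorems 12–17 of [ACJS04]. The isomorphism for products sends $(b,a)$ to $(u\times_ob)+_oa$. The operation in (c) is the natural sum of [ACJS04, proof of Lemma 35 and Claim 36].

**Fact 7 ([ACJS04])** *Let $u,v>_o\underline0$.*

*(a) $I_u$ is a scale, $I_w\cong\omega$, $I_{u+_ov}\cong I_u+I_v$, and $I_{u\times_ov}\cong I_u\cdot I_v$.*

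*(b) If $u>_o\underline1$ and $z<_o\{u^w\}_o$, then $I_z^+\preceq (I_u)^n$ for some $n\geq1$.*

*(c) If $u=\{w^v\}_o$, there is an effective binary operation $\oplus$ on $I_u$ which is strictly increasing in each argument and satisfies $a\oplus\underline0=a$.*

By Lemma 4(d), $\mathcal D_u=\mathcal D(I_u)$ for $u>_o\underline0$, and for all $u,v\in O$,
$$\mathcal D_{u+_ov}=\mathcal D_u\cup\mathcal D_v. \tag{1}$$

We pass between scales and notations by a standard construction.

**Lemma 8**

*(a) If $|u|_o$ is a limit ordinal, then $I_u\cong\omega\cdot L$ for some scale $L$.*

*(b) For every scale $L$ there is a $u\in O$ with $I_u\cong\omega\cdot L$.*

*(c) If $\omega\le|u|_o<\omega^2$, then $\mathcal D_u=\mathcal D(\omega)$. If $|u|_o\ge\omega^2$, then $\omega\cdot\omega\preceq I_u$.*

PROOF. (a) Let $L$ consist of the members of $I_u$ which are not successor notations, and send $(l,n)$ to $l+_o\underline n$.

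(b) Let $l_*$ be the least member of $L$. For $l\in L^+-\{l_*\}$, let $l_{(n)}$ be the largest member of $L^{[n]}\cup\{l_*\}$ below $l$. In $\omega\cdot L^+$ the pairs $(l_{(n)},n)$ increase strictly and are cofinal below $(l,0)$. The recursion theorem gives a partial computable $\nu$, defined on $\omega\cdot L^+$, with $\nu(l_*,0)=1$ and $\nu(l,n+1)=2^{\nu(l,n)}$, and such that for $l\ne l_*$,
$$\nu(l,0)=3\cdot5^i\quad\text{for an $i$ satisfying}\quad(\forall n)[\varphi_i(n)=\nu(l_{(n)},n)].$$
By transfinite induction on $b$, we have $\nu(b)\in O$ and $I_{\nu(b)}=\{\nu(b')\mid b'<b\}$. Take $u=\nu(\top,0)$.

(c) In the first case, (a) applied to $u+_ow$ gives $\omega\preceq I_u\preceq\omega\cdot k$ for some finite $k$, and Lemma 4 applies. In the second case, $I_u$ has an initial segment $\cong\omega\cdot L$ with $L$ of order type $\omega$. Such an $L$ has no largest member, so it contains a computable increasing sequence. □

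## 3 Main Results

We first reduce the comparison of learning criteria to the comparison of growth rates. The next lemma supplies functions which are easy to learn with a final program computably bounded in terms of $g(x)$. On the other hand, every learner needs a final program of size at least $g(x)$ for some of them which have small programs.

**Lemma 9** *Let $h$ be computable and monotone in its second argument, with $g(x)=h(x,\infty)$ defined for all $x$. There are computable functions $p,q,k$ and functions $f_0,f_1,\dots$ of finite support such that, for each $n=\langle e,x,j\rangle$:*

*(a) $k(n,t)$ is monotone in $t$, and $k(n,\infty)\le g(x)$;*

*(b) $f_n(0)=n$, and $q(n,k(n,\infty))$ is a program for $f_n$;*

*(c) if $\varphi_e$ computes a learning machine $\mathbf M$ which identifies $f_n$, then $\varphi_{p(n)}=f_n$ and $\mathbf M(f_n)\ge g(x)$.*

PROOF. Uniformly in $n$ we build finite sequences $\sigma_s$ and finite sets $C_s$ of *cancelled* programs. Write $\hat\sigma$ for the extension of $\sigma$ by zeros, and $|\sigma|$ for the length of $\sigma$. Let $\sigma_0$ be the one-term sequence $n$, and let $C_0=\emptyset$.

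Begin stage $s$. Dovetail the two searches below, and act on the first to succeed.

1. Search for $i\notin C_s$, $t$, and $y\ge|\sigma_s|$ such that $i<h(x,t)$ and $\varphi_i(y)$ is defined. Let $\sigma_{s+1}$ be $\hat\sigma_s[y]$ followed by $\varphi_i(y)+1$, and let $C_{s+1}=C_s\cup\{i\}$.
2. Search for $m>|\sigma_s|$ such that $\varphi_e$, on input $\hat\sigma_s[m]$, outputs a program $\ge h(x,m)$. Let $\sigma_{s+1}=\hat\sigma_s[m]$ and $C_{s+1}=C_s$.

End stage $s$.

Let $k(n,t)$ be the number of programs cancelled within $t$ steps of this procedure. Only programs below $g(x)$ are cancelled, so (a) holds.

Step 2 does not change $\hat\sigma_s$. Hence $\hat\sigma_s$ has a final value, which we take as $f_n$. Let $q(n,r)$ be a program which waits for the first $s$ such that $C_s$ has $r$ members, and then computes $\hat\sigma_s$. This gives (b).

Let $p(n)$ be a program for $\bigcup_s\sigma_s$. Assume the hypothesis of (c), and let $i=\mathbf M(f_n)$. Cancelled programs disagree with $f_n$, so $i$ is never cancelled. Suppose that stage $s$ begins but never ends, so that $\hat\sigma_s=f_n$. If $i<g(x)$, search 1 succeeds, since $\varphi_i$ is total. If $i\ge g(x)$, search 2 succeeds. Either is a contradiction.

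So all stages end, and $\varphi_{p(n)}=f_n$. Almost all of them end by step 2. Hence $\mathbf M(f_n[m])\ge h(x,m)$ for infinitely many $m$, and $i\ge g(x)$. □

**Theorem 10 (Characterization Theorem)** *For all $u,v\in O$,*
$$\mathbf{Lim}_u\mathbf{Mex}\subseteq\mathbf{Lim}_v\mathbf{Mex}\iff\mathcal D_u\subseteq\mathcal D_v .$$
*Each non-inclusion is witnessed by a class of functions of finite support.*

PROOF. A parsimony factor may be replaced by any larger one, which gives ($\Leftarrow$).

Suppose $\mathcal D_u\not\subseteq\mathcal D_v$. By Lemma 5, some $g\notin\mathcal D_v$ has an $I_u^+$-approximation $(h,F)$ with $h$ monotone in both arguments. Apply Lemma 9 to $h$, and let
$$\mathcal S=\{f_n\mid n=\langle e,x,j\rangle\text{ and }e,j\le x\le\mathrm{MinProg}(f_n)\}.$$

The machine which outputs $q(f(0),k(f(0),t))$ on $f[t+1]$ identifies every $f_n$. Put
$$d(y)=\max\{q(\langle e,x,j\rangle,r)\mid e,x,j,r\le y\}.$$
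If $f_n\in\mathcal S$ and $m=\mathrm{MinProg}(f_n)$, then the final program is at most $d(x+g(x))\le d(m+g(m))$. So $\mathcal S\in\mathbf{Lim}_u\mathbf{Mex}$, by Lemma 4(b).

Suppose that $\mathbf M$ and $g'$ witness $\mathcal S\in\mathbf{Lim}_v\mathbf{Mex}$. Let $\varphi_e$ compute $\mathbf M$, and put $c(x)=\max\{p(\langle e,x',j\rangle)\mid x',j\le x\}$. Fix $x\ge e$. The $x+1$ functions $f_{\langle e,x,j\rangle}$ with $j\le x$ are distinct. So one of them, say $f_n$, has no program below $x$, and thus belongs to $\mathcal S$. By Lemma 9(c) and the monotonicity of $g'$,
$$g(x)\le\mathbf M(f_n)\le g'(\mathrm{MinProg}(f_n))\le g'(p(n))\le g'(c(x)).$$
Lemma 4(b) now gives $g\in\mathcal D_v$, a contradiction. □

We turn to the optimal hierarchy. We need a monotone function which exceeds the $e$-th $L$-approximable function somewhere, for every $e$. The difficulty is that raising it at one argument may force it to be raised at larger ones. In the construction below, each argument answers to just one $e$ at a time, and uses the counter of that $e$ in the $e$-th copy of $L$. An argument disturbed on behalf of a smaller $e'$ is handed over to $e'$. Its counter thereby falls to an earlier copy of $L$, and the old counter can be forgotten.

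**Lemma 11** *For every scale $L$, some monotone $L\cdot\omega$-approximable function is dominated by no $L$-approximable function. Hence $\mathcal D(L)\subset\mathcal D(L\cdot\omega)$.*

PROOF. Take $(a_e,A_e)$ from Lemma 6. We define uniformly computable cofinite sets $N=T_0\supseteq T_1\supseteq\cdots$, all containing $0$. Write $T_s=\{m^s_0<m^s_1<\cdots\}$.

At stage $s$, look for the least $e$ with
$$a_e(m^s_e,s+1)\ne a_e(m^s_e,s).$$
By Lemma 6(a), any such $e$ satisfies $e\le m_e^s\le s$, so the search is finite. If there is none, let $T_{s+1}=T_s$. Otherwise this $e$ *acts*, and
$$T_{s+1}=T_s-\{y\mid m^s_e<y\le s+1\}.$$

Given $x$ and $s$, take the $e$ with $m^s_e\le x<m^s_{e+1}$, and put
$$H(x,s)=m^s_{e+1},\qquad F(x,s)=\bigl(e,\ A_e(m^s_e,s)\bigr)\in L^+\cdot\omega .$$

We check that $(H,F)$ is an approximation. If stage $s$ removes a number $\le x$, then the first component of $F$ falls. Otherwise $e$ and $m_e^s$ are unchanged, so $F$ does not rise. If $H$ changes in this second case, then $m^s_{e+1}$ is removed and $m^s_e$ is not. The numbers removed are consecutive members of $T_s$, beginning just after $m^s_{e'}$, where $e'$ acts. So $e'=e$. Hence $a_e(m^s_e,\cdot)$ changes, and the second component of $F$ falls.

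Therefore $G(x)=H(x,\infty)$ exists for all $x$. It is the least member of $T=\bigcap_sT_s$ above $x$. In particular, $G$ is monotone and $T=\{m_0<m_1<\cdots\}$ is infinite. Since $L^+\preceq L+L$, we have $L^+\cdot\omega\preceq L\cdot\omega$. So $G$ is $L\cdot\omega$-approximable.

By Lemma 6(b), it remains to show that $a_e(m_e,\infty)<m_{e+1}=G(m_e)$ for each $e$. This is clear if $a_e(m_e,\cdot)$ is constantly $0$. Otherwise let $s$ be the last stage with $a_e(m_e,s+1)\ne a_e(m_e,s)$. Then $m_e\le s$. Any stage $\ge s$ which removed a number below $m_e$ would remove $m_e$ as well. Hence $m^s_e=m_e$, and some $e'\le e$ acts at stage $s$. So $T_{s+1}$ has no member $y$ with $m_e<y\le s+1$, and
$$m_{e+1}>s+1\ge a_e(m_e,s+1)=a_e(m_e,\infty).\qquad\square$$

**Theorem 12 (Optimal Hierarchy Theorem)** *Let $u>_o\underline0$, let $w$ be for $\omega$, and let $u\le_ov\le_ou\times_ow$. Then*
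$$\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}\iff v=u\times_ow .$$

PROOF. By Fact 7(a) and Lemma 11, $\mathcal D_u\subset\mathcal D_{u\times_ow}$. If $v<_ou\times_ow$, then $I_u\preceq I_v\preceq I_u\cdot n$ for some finite $n$, so $\mathcal D_v=\mathcal D_u$ by Lemma 4. (This half is the known collapse.) Now apply Theorem 10. □

For infinite $|u|_o$ we have $I_u\cdot\omega^n\preceq(I_u+2)^{n+1}$. So the single step of the General Hierarchy Theorem contains the infinite strictly increasing sequence of criteria given by $u$, $u\times_ow$, $(u\times_ow)\times_ow$, and so on.

For density we must split a *given* fast-growing function into independent parts. Each part will copy the given approximation only from time to time. It will have a scale of its own, consisting of a fixed base together with the blocks which it actually uses.

**Lemma 13** *Let $U$ and $V$ be scales with $\omega\cdot\omega\preceq U$ and $\mathcal D(\omega\cdot V)\not\subseteq\mathcal D(U)$. There are uniformly c.e. subsets $B,E_0,E_1,\dots$ of $V$ and functions $g_0,g_1,\dots$ such that, with $L_X=B\cup\bigcup_{i\in X}E_i$:*

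*(a) every $L_X$ has order type $\omega$;*

*(b) $g_i\in\mathcal D(\omega\cdot L_{\{i\}})$;*

*(c) $g_i\notin\mathcal D(U)\cup\mathcal D(\omega\cdot L_{N-\{i\}})$.*

PROOF OF LEMMA 13. Replace $V$ by its shortest nonempty initial segment which satisfies the hypothesis. Then $V$ has no largest member, by Lemma 4(d) and the inclusion $\mathcal D(\omega)\subseteq\mathcal D(U)$.

Fix a $g\notin\mathcal D(U)$ with an $\omega\cdot V$-approximation $(h,F)$ as in Lemma 5. Let $P(x,s)\in V$ be the block of $F(x,s)$. By Lemma 4(c) and the minimality of $V$,
$$\text{for each }l\in V,\quad P(x,\infty)>l\ \text{ for almost all }x. \tag{2}$$
Choose a computable sequence $b_0<b_1<\cdots$ in $V$ with $b_x>P(x,0)$, and let $B$ be its range. By (2), $B$ is cofinal in $V$. For $s\le x$, redefine $F(x,s)$ as $(b_x,0)$, and $P(x,s)$ as $b_x$. Since $h(x,s)$ is constant for $s\le x$, the pair $(h,F)$ is still an approximation, and (2) still holds.

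We shall define numbers $\tau_i(x,s)\le s$, starting from $\tau_i(x,0)=0$, and put
$$h_i(x,s)=h(x,\tau_i(x,s)),\qquad F_i(x,s)=F(x,\tau_i(x,s)).$$
To *update $i$ from $y$* at stage $s$ is to set $\tau_i(x,s+1)=s$ for all $x\ge y$, and to enumerate $P(x,s)$ into $E_i$ for $y\le x<s$. In all other cases $\tau_i(x,s+1)=\tau_i(x,s)$.

However the updates are scheduled, $\tau_i$ is monotone in both arguments, and the blocks of $F_i$ lie in $B\cup E_i$. So any computable schedule makes $(h_i,F_i)$ an $\omega\cdot L_{\{i\}}$-approximation. Its limit $g_i$ is monotone, because $h$ is monotone in both arguments. This gives (b).

A *requirement* $r\in N$ codes a number $i$, a choice of $K$ as $U$ or as $\omega\cdot L_{N-\{i\}}$, and a number $e$. Let $(a^r,A^r)$ be the $e$-th $K^+$-approximation of Lemma 6. For the second choice of $K$, the stage $K^{[s]}$ consists of the pairs $(l,m)$ such that $m\le s$ and $l$ is among $b_0,\dots,b_s$ or has entered some $E_j$, $j\ne i$, before stage $s$. So there is no circularity. Let $R_r(n,s)$ be the condition
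$$(\forall x\le n)\bigl[A^r(x,s)\ne\top\ \wedge\ h_i(x,s)\le a^r(x,s)\le a^r(x+1,s)\bigr].$$
Each $r$ has a *restraint* $\rho_r\in V$, which is initially $b_r$.

Begin stage $s=\langle r,t\rangle$. Let $n$ be the number of times $r$ has acted so far. If $R_r(n,s)$ fails, do nothing. Otherwise $r$ *acts* as follows.

1. Let $\rho$ be the largest of $b_r$ and the current $\rho_{r'}$ for $r'<r$. Take the least $y\le s$ such that $P(x,s)>\rho$ whenever $y\le x<s$. Update $i$ from $y$.
2. If $r$ chooses $K=\omega\cdot L_{N-\{i\}}$, replace $\rho_r$ by the larger of $\rho_r$ and the block of $A^r(n,s)$.

End stage $s$.

**Claim 14** *Each requirement acts only finitely often.*

PROOF OF CLAIM 14. Suppose not, and let $r$ be the least counterexample, with data $i,K,e$. Put $f(x)=a^r(x,\infty)$. For each $n$, the condition $R_r(n,s)$ holds for infinitely many $s$. So $f$ is monotone, is $K$-approximable, and dominates $g_i$.

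Fix a stage $s_*$ from which on no $r'<r$ acts. The values $\rho$ used by $r$ in step 1 are bounded in $V$. Since $P(x,s)\ge P(x,\infty)$, statement (2) gives a $y_*$ such that $y\le y_*$ at every action of $r$. Hence for $x\ge y_*$ we have $\tau_i(x,s)\to\infty$, and so $f(x)\ge g_i(x)=g(x)$. It follows that $f\notin\mathcal D(U)$. In particular, $r$ chooses $K=\omega\cdot L_{N-\{i\}}$.

Given $x$, compute a stage $s_x\ge s_*$ at which $r$ acts with $n\ge x$. Let $l_x$ be the block of $A^r(x,s_x)$. At this stage or an earlier one, $r$ acted with $n=x$. As counters do not rise, $\rho_r\ge l_x$ from the end of stage $s_x$ on.

After stage $s_x$, requirements below $r$ do not act, $r$ enumerates only into $E_i$, and requirements above $r$ enumerate only elements above $l_x$. So the set
$$Y_x=\{l\in L_{N-\{i\}}\mid l\le l_x\}$$
consists of elements already enumerated by the end of stage $s_x$, together with the finitely many $b_m\le l_x$. A complete list of $Y_x$ can therefore be computed from $x$.

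For $s\ge s_x$, the block of $A^r(x,s)$ lies in $Y_x$. Start the approximation at $x$ from stage $s_x$, and replace each block by its rank in $Y_x$. The result is an $\omega\cdot\omega$-approximation of $f$. So $f\in\mathcal D(\omega\cdot\omega)\subseteq\mathcal D(U)$, a contradiction. □ (CLAIM 14)

Suppose that (c) fails. By Lemma 6(b), there is then an $r$ such that, for each $n$, $R_r(n,s)$ holds for almost all $s$. This $r$ acts infinitely often, contrary to the claim.

For (a), only requirements $r<m$ can enumerate an element $\le b_m$, and each action enumerates finitely many elements. By the claim, $L_N$ has finitely many members below each $b_m$. Since $B$ is infinite and cofinal, every $L_X$ has order type $\omega$. □ (LEMMA 13)

**Theorem 15 (Density Theorem)** *Suppose $|u|_o\ge\omega^2$ and $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$. For every countable partial ordering $(Q,\sqsubseteq)$ there are notations $z_\xi>_ou$, $\xi\in Q$, all for the ordinal $|u|_o+\omega^2$, such that for all $\xi,\eta\in Q$:*

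*(a) $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_{z_\xi}\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$;*

*(b) $\mathbf{Lim}_{z_\xi}\mathbf{Mex}\subseteq\mathbf{Lim}_{z_\eta}\mathbf{Mex}\iff\xi\sqsubseteq\eta$.*

PROOF. By Theorem 10, $\mathcal D_w\subseteq\mathcal D_u\subset\mathcal D_v$. By (1) and Lemma 8(a), $\mathcal D_v=\mathcal D_{v+_ow}=\mathcal D(\omega\cdot V)$ for some scale $V$. By Lemma 8(c), we may apply Lemma 13 to $U=I_u$ and $V$.

For each computable $X\subseteq N$, Lemma 8(b) gives a notation $y_X$ for $\omega^2$ with $I_{y_X}\cong\omega\cdot L_X$. Put $z_X=u+_oy_X$. Then
$$\mathcal D_u\subseteq\mathcal D_{z_X}=\mathcal D_u\cup\mathcal D(\omega\cdot L_X)\subseteq\mathcal D_v,$$
and $g_i\in\mathcal D_{z_X}$ if and only if $i\in X$. Hence $\mathcal D_{z_X}\subseteq\mathcal D_{z_Y}$ if and only if $X\subseteq Y$. Each $g_i$ is in $\mathcal D_v-\mathcal D_u$, so both displayed inclusions are proper when $X\ne\emptyset,N$.

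There is a computable partial ordering of $N$ in which every countable partial ordering embeds [Mos38]. We may take $Q$ to be this ordering. Let $z_\xi=z_X$ for $X=\{\eta+1\mid\eta\sqsubseteq\xi\}$, and apply Theorem 10. □

The ordinal $|u|_o+\omega^2$ is the least possible for notations above $u$. If $z>_ou$ is for a smaller ordinal, then only finitely many limit notations lie between $u$ and $z$. So $I_z\preceq I_u+\omega\cdot k$ for some finite $k$, and $\mathcal D_z=\mathcal D_u$.

**Corollary 16** *Among the criteria $\mathbf{Lim}_u\mathbf{Mex}$, $u\in O$, exactly two proper inclusions admit no intermediate criterion. They are $\mathbf{Mex}\subset\mathbf{Lim}_w\mathbf{Mex}$ and $\mathbf{Lim}_w\mathbf{Mex}\subset\mathbf{Lim}_{w\times_ow}\mathbf{Mex}$.*

PROOF. By Lemmas 4(d) and 8(c), $\mathbf{Lim}_u\mathbf{Mex}$ equals $\mathbf{Mex}$ if $|u|_o<\omega$, equals $\mathbf{Lim}_w\mathbf{Mex}$ if $\omega\le|u|_o<\omega^2$, and contains $\mathbf{Lim}_{w\times_ow}\mathbf{Mex}$ otherwise. The three named criteria are distinct by Theorem 12. Theorem 15 applies to every proper inclusion whose lower end is of the third kind. □

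## 4 Further Results and Future Work

### 4.1 Notation Dependence Results

Ershov [Ers68] showed that every limit computable set appears in his hierarchy at some notation for $\omega^2$. The version for functions is due to Case and Suraj; see [ACJS04, Theorem 53]. These results place one object below a notation for $\omega^2$, without limiting what else lies below it. We use the same kind of construction, laying descending chains end to end, to reproduce whole criteria exactly.

**Theorem 17** *Suppose that $u$ has the form $z\times_ow$ or $\{w^z\}_o$, and that $|u|_o\ge\omega^2$. Then $\mathbf{Lim}_u\mathbf{Mex}=\mathbf{Lim}_v\mathbf{Mex}$ for some notation $v$ for $\omega^2$.*

PROOF. Identify $I_u$ with $\omega\cdot L$ by Lemma 8(a). Since $|u|_o$ is a power of $\omega$ and is at least $\omega^2$, the scale $L$ has no largest member.

List effectively all pairs $(l_n,e_n)\in L\times N$. Let $C_n$ consist of $l_n$ and those $\varphi_{e_n}(t)$ for which $\varphi_{e_n}(0),\dots,\varphi_{e_n}(t)$ are defined, lie in $L$, and satisfy
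$$l_n\ge\varphi_{e_n}(0)\ge\dots\ge\varphi_{e_n}(t).$$
The sets $C_n$ are finite, nonempty and uniformly c.e. Order each as in $L$. Then $M=C_0+C_1+\cdots$ is a scale of order type $\omega$. By Lemma 8(b) and Theorem 10, it suffices to show that $\mathcal D(\omega\cdot M)=\mathcal D(I_u)$.

Let $(h,F)$ be an $\omega\cdot L$-approximation. From $x$ we can compute an $n$ such that $C_n$ contains the blocks of all the $F(x,t)$. Running the counter at $x$ in the $n$-th summand gives an $\omega\cdot M$-approximation. So $\mathcal D(I_u)\subseteq\mathcal D(\omega\cdot M)$.

For the converse, compute $c_n\in I_u$ with block above $l_n$. Then $\omega\cdot M\preceq I_{c_0}+I_{c_1}+\cdots$, and it suffices to embed this sum effectively in $I_u$.

If $u=z\times_ow$, then $I_u\cong I_z\cdot\omega$. Each $I_{c_n}$ lies within a finite number of copies of $I_z$, computable from $n$. Allot successive groups of copies to successive summands.

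If $u=\{w^z\}_o$, use Fact 7(c). Put $s_0=\underline0$ and $s_{n+1}=s_n\oplus c_n$, and send the element $a$ of the $n$-th summand to $s_n\oplus a$. This is strictly increasing in $a$, and $s_n\le_os_n\oplus a<_os_{n+1}$. So it is an embedding. □

**Corollary 18** *Let $\alpha,\beta\ge\omega^2$ be constructive ordinals. Each of the relations $=$, $\subset$, $\supset$ and incomparability holds between $\mathbf{Lim}_u\mathbf{Mex}$ and $\mathbf{Lim}_v\mathbf{Mex}$ for some $u$ for $\alpha$ and some $v$ for $\beta$.*

PROOF. Choose $a,b\in O$ with $\omega^2+|a|_o=\alpha$ and $\omega^2+|b|_o=\beta$. Let $c=((w\times_ow)+_oa)+_ob$. By Theorem 17, there are notations $y$ and $y'$ for $\omega^2$ with the same criteria as $c\times_ow$ and $(c\times_ow)\times_ow$, respectively. By Theorems 10 and 12, $\mathcal D_a\cup\mathcal D_b\subseteq\mathcal D_y\subset\mathcal D_{y'}$. By (1), the pairs
$$(y+_oa,\ y+_ob),\qquad(y+_oa,\ y'+_ob),\qquad(y'+_oa,\ y+_ob)$$
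give the first three relations.

For the fourth, apply Lemma 13 with $U=I_c$ and $\omega\cdot V\cong I_{c\times_ow}$, and take $y_X$ as in the proof of Theorem 15. Let $u=y_{\{0\}}+_oa$ and $v=y_{\{1\}}+_ob$. Then $g_0\in\mathcal D_u-\mathcal D_v$ and $g_1\in\mathcal D_v-\mathcal D_u$. □

In this proof $y\le_oy+_ob$, and these two notations have the same criterion, however large $\beta$ is. So the notation $u\times_ow$ in Theorem 12 cannot be replaced by an arbitrary $v>_ou$ with $|v|_o\ge|u|_o\cdot\omega$.

### 4.2 The Cost of Making a Bound Monotone

By [ACJS04, Lemma 24], every $\lim_u$-computable function belongs to $\mathcal D_v$ for $v=\{(u+_o\underline1)^w\}_o$. That lemma is the source of the exponential in the General Hierarchy Theorem. We show that its bound is sharp. Hence Theorem 12 could not have been obtained by improving it.

**Theorem 19** *There are a scale $L$ of order type $\omega$, a notation $u$ with $I_u\cong\omega\cdot L$, and an $L$-approximable (hence $\lim_u$-computable) function $f$ with the following property. If $m\in\{1,2\}$ and $v<_o\{(u+_o\underline m)^w\}_o$, then $f\notin\mathcal D_v$.*

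PROOF. We define a computable $h$, monotone in its second argument, with $h(x,0)=0$. Let $L=\{(x,h(x,s))\mid x,s\in N\}$, where $(x,k)<(x',k')$ if $x<x'$, or if $x=x'$ and $k>k'$. The pairs with first component $x$ form *column* $x$. With the counter $(x,h(x,s))$, the function $h$ is an $L$-approximation.

Let $K=\omega\cdot L+2$. A requirement $r$ codes a pair $(e_r,n_r)$ with $n_r\ge1$. Let $(a^r,A^r)$ be the $e_r$-th approximation of Lemma 6 for $K^{n_r}$, where stage $s$ of this ordering uses only values $h(x,t)$ with $t\le s$. A value of $A^r$ *occupies* column $x$ if it is a tuple with an entry whose block is in that column. It occupies at most $n_r$ columns.

Divide $N$ into consecutive finite intervals $J_r$, where $J_r$ has more than $n_0+\dots+n_r$ members. Let $y_r=\max J_r$.

At stage $s=\langle r,t\rangle$, the requirement $r$ acts if $a^r(y_r,s)\ge h(x,s)$ for all $x\in J_r$. It then chooses a column $x\in J_r$ occupied by none of the values $A^{r'}(y_{r'},s)$, $r'\le r$, and sets $h(x,s+1)=a^r(y_r,s)+1$. All other values of $h$ carry over.

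We show by induction that each $r$ acts finitely often. Once the requirements below $r$ have stopped acting, no column grows while $A^r(y_r,s)$ occupies it. Suppose that $A^r(y_r,s)$ is not always $\top$. Its first entry is then non-increasing in $s$. Either this entry stays among the last two points of $K$, or it eventually stays in one column, which from then on does not grow. In both cases it is eventually confined to a well-ordered set, so it becomes constant. The same argument then applies to the second entry, and so on. Thus $A^r(y_r,s)$ becomes constant, and so does $a^r(y_r,s)$. After that, $r$ acts at most once.

Hence all columns are finite, $L$ has order type $\omega$, and $f(x)=h(x,\infty)$ is $L$-approximable. Since $r$ stops acting, $a^r(y_r,\infty)<f(x)$ for some $x\le y_r$. By Lemma 6(b), no monotone $K^n$-approximable function dominates $f$, for any $n$. Take $u$ from Lemma 8(b), and apply Fact 7(b). □

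### 4.3 Comparison with Bounded Mind Change Identification

A class is in $\mathbf{Ex}_u$ [FS93] if it is identified by a machine with a computable counter which takes values $\le_ou$, never rises as the input is extended, and falls whenever one output program is replaced by another. By [ACJS04, Theorem 62 and Corollary 64], $\mathbf{Ex}_u\subseteq\mathbf{Lim}_v\mathbf{Mex}$ holds for $v=\{(u+_o\underline2)^w\}_o$, and for $v=u\times_ow$ if $u$ has the form $\{w^z\}_o$. It is asked there whether such comparisons can be improved. For limit notations we can give the exact condition.

**Theorem 20** *Let $u,v\in O$ and $I_u\cong\omega\cdot L$, where $L$ is a scale. Then $\mathbf{Ex}_u\subseteq\mathbf{Lim}_v\mathbf{Mex}$ if and only if every $L^+$-approximable function is in $\mathcal D_v$.*

PROOF. Identify $I_u$ with $\omega\cdot L$.

($\Leftarrow$) This extends Chen's result for finite mind change bounds [Che82]. Let $\mathbf M$ witness $\mathcal S\in\mathbf{Ex}_u$. Feed $\mathbf M$ the initial segments of $\varphi_i$ as they become available, and approximate a number $b(i)$ as follows. Begin with value $0$ and counter $\top$. Whenever the counter of $\mathbf M$ is first seen in a block $l$, say at $(l,m)$, take counter $l$ and take as value $m$ plus the number of mind changes so far. Then $b$ is $L^+$-approximable, and $b(i)$ bounds the number of mind changes of $\mathbf M$ on $\varphi_i$. Let $g$ be a monotone $\lim_v$-computable function dominating $b$.

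Number the successive conjectures of $\mathbf M$ from $0$. Let $S(i,k)$ be a program which waits for conjecture $k$ of $\mathbf M$ on $\varphi_i$, and then runs it. Define a new machine as follows. Suppose that the current conjecture of $\mathbf M$ on $f[t]$ is $p$ and has number $k$. Output $S(i,k)$ for the least $i\le t$ such that conjecture $k$ on $\varphi_i$ is seen within $t$ steps to be $p$. In all other cases output $0$.

On $f\in\mathcal S$ this machine converges to a correct $S(i,k)$ with $i\le\mathrm{MinProg}(f)$ and $k\le g(\mathrm{MinProg}(f))$. So $x\mapsto d(x+g(x))$ is a parsimony factor for it, where $d(y)=\max\{S(i,k)\mid i,k\le y\}$.

($\Rightarrow$) Let $(h_0,F)$ be an $L^+$-approximation of $b$. Apply Lemma 9 to
$$h(x,t)=\max_{s\le t}h_0(x,s)-h_0(x,0).$$
On $f[t+1]$, where $f(0)=n=\langle e,x,j\rangle$, let a machine output $q(n,k')$ with $k'=\min(k(n,t),h(x,t))$. Its counter is $u$ at the start and while $F(x,t)=\top$, and is $(F(x,t),\,h(x,t)-k')$ otherwise.

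While $F(x,t)=\top$, we have $k'=0$. While $F(x,t)$ is constant, $h(x,t)$ is constant and $k'$ can only rise. So the counter is legitimate, and $\{f_n\mid n\in N\}\in\mathbf{Ex}_u$.

Let $\varphi_e$ and $g'$ witness that this class is in $\mathbf{Lim}_v\mathbf{Mex}$. By Lemma 9(c),
$$b(x)\le h_0(x,0)+h(x,\infty)\le h_0(x,0)+g'(p(\langle e,x,0\rangle)).$$
So $b\in\mathcal D_v$, by Lemma 4(b). □

**Corollary 21**

*(a) If $n\ge1$ and $u=\{w^{\underline n}\}_o$, then $\mathbf{Ex}_u\subseteq\mathbf{Lim}_u\mathbf{Mex}$.*

*(b) There is a notation $u$ for $\omega^2$ such that $\mathbf{Ex}_u\not\subseteq\mathbf{Lim}_v\mathbf{Mex}$ for all $v<_o\{(u+_o\underline2)^w\}_o$.*

PROOF. For (a), take $L=I_z$ with $z=\{w^{\underline{n-1}}\}_o$. By [ACJS04, Lemma 35], every $\lim_z$-computable function is in $\mathcal D_u$ whenever $z<_ou$ and $u$ has the form $\{w^y\}_o$. So Theorem 20 applies. Part (b) follows from Theorems 19 and 20. □

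Thus the known comparison improves by one level at the finite powers of $w$, while its bound for general notations cannot be lowered along $<_o$.

We leave two questions open. Is there a constructive ordinal $\alpha$ such that every criterion $\mathbf{Lim}_u\mathbf{Mex}$, and not just those of Theorem 17, is given by a notation for an ordinal below $\alpha$? By (1) and Theorem 10, any two of the criteria have a least upper bound among the criteria. Do they always have a greatest lower bound?
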